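# Wasserstein Newton's flow of KL divergence: global existence and sharp convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li derived the Wasserstein Newton's flow of the Kullback–Leibler (KL) divergence and solved it in Gaussian families. We prove that this flow has global weak solutions in every dimension, for every target whose potential has a positive definite Hessian and every initial density with finite KL divergence and Fisher information. Along these solutions the relative Fisher information decays at the rate $e^{-2t}$, which is sharp and independent of the target. We also treat the regularized flow for targets that are not log-concave. Under two-sided Hessian bounds, we prove weak–strong uniqueness, and unconditional uniqueness in one dimension. Finally, on the torus, we show that the Newton's method converges locally quadratically in Hölder norms, and that it can fail to do so in Wasserstein distance.

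## 1 Introduction

Sampling from a density $\rho^*=e^{-f}/Z$ on $\mathbb R^d$ is a basic task in Bayesian inference. It can be posed as the minimization of the KL divergence $E$, whose squared Wasserstein gradient norm is the relative Fisher information $I$:
$$
E(\rho)=\int\rho\log\frac{\rho}{\rho^*}\,dx,\qquad I(\rho)=4\int\Big|\nabla\sqrt{\rho/\rho^*}\Big|^2\rho^*dx .
$$
The gradient flow of $E$ describes overdamped Langevin dynamics (Jordan et al., 1998). If $\nabla^2f\succeq m\,\mathrm{Id}$, it reduces $I$ at the rate $e^{-2mt}$, which is slow for flat targets.

As a second-order alternative, Wang and Li (2020, Theorem 1) derived the Wasserstein Newton's flow
$$
\partial_t\rho_t+\nabla\cdot(\rho_t\nabla\Phi_t)=0,\tag{1}
$$
$$
\nabla^2:(\rho_t\nabla^2\Phi_t)-\nabla\cdot(\rho_tA\nabla\Phi_t)=\nabla\cdot(\rho_t\nabla f)+\Delta\rho_t .\tag{2}
$$
Here $A=\nabla^2f+\epsilon\,\mathrm{Id}$. The Newton's flow has $\epsilon=0$, and $\epsilon>0$ is their regularization for nonconvex $f$.

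Their derivation is formal, and they construct solutions only in Gaussian families. Their convergence analysis assumes that the Hessian of the objective is bounded with respect to the metric, which is never true for the KL divergence under the Wasserstein metric. This leaves three questions. *Does the flow exist beyond Gaussian families? Does it converge at a rate independent of the target? In what sense does the discrete method converge quadratically?*

Our main theorem answers the first two. Weak solutions $(\rho_t,v_t)$, in which $v_t$ plays the role of $\nabla\Phi_t$, are defined in section 2.

**Theorem 1 (Global Wasserstein Newton's flow).** *Let $d\ge1$ and $\epsilon=0$. Suppose that $f\in C^2(\mathbb R^d)$, that $\nabla^2f(x)$ is positive definite for every $x$, and that $Z<\infty$. For every probability density $\rho_0$ with $E(\rho_0)+I(\rho_0)<\infty$, the system (1)–(2) has a weak solution on $[0,\infty)$ starting from $\rho_0$ such that, for all $t\ge0$,*
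$$
I(\rho_t)\le e^{-2t}I(\rho_0),\tag{3}
$$
$$
E(\rho_t)+\int_0^t\!\!\int\big(\|\nabla v_s\|_F^2+v_s\cdot Av_s\big)\rho_s\,dx\,ds\le E(\rho_0).\tag{4}
$$
*Consequently $\|\rho_t-\rho^*\|_{L^1}^2\le C_Pe^{-2t}I(\rho_0)$, where $C_P<\infty$ is the Poincaré constant of $\rho^*$. If $\nabla^2f\succeq m\,\mathrm{Id}$ with $m>0$, then*
$$
m^2W_2(\rho_t,\rho^*)^2\le 2mE(\rho_t)\le e^{-2t}I(\rho_0).\tag{5}
$$

The initial density may vanish, be unbounded, and be far from $\rho^*$. No uniform upper or lower bound on $\nabla^2f$ is needed for (3) and (4). Equality can hold throughout (3)–(5).

The difficulty is that (2) is a fourth-order equation with an unknown and possibly degenerate weight, and a Galerkin approximation loses the estimate (3) that gives compactness. We instead minimize the Newton model over a *cone*, generated by finitely many test directions and the negative gradient direction. The optimality condition for the last direction is exactly the inequality needed for (3).

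In the literature, the closest rate is due to Chewi et al. (2020). They prove decay $e^{-2t}$ in $\chi^2$-divergence for the Newton–Langevin diffusion. That diffusion has a linear Fokker–Planck equation, different from (1)–(2), and they point to the analysis of the latter as a significant challenge. Li (2020) interprets (1)–(2) as a gradient flow in a Hessian metric, and Leviyev et al. (2022) relate it to the Stein variational Newton method. The second-order theory of Lascu and Suzuki (2026) requires a bounded Wasserstein Hessian, and so excludes $E$. Chandramoorthy et al. (2023) prove local convergence in Hölder norms for a Newton-type transport iteration whose elliptic operator is frozen at the target. To our knowledge, there was no general existence or convergence theorem for (1)–(2).

Section 2 reviews the flow and defines weak solutions. Section 3 constructs them and treats $\epsilon>0$. Section 4 covers particle dynamics, uniqueness and sharpness, and section 5 analyzes the discrete method. The longer proofs are in the appendices.

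## 2 Review on Newton's flows and weak solutions

### 2.1 Gradient and Hessian operators

Along the Euclidean Newton's flow $\dot x=-(\nabla^2F)^{-1}\nabla F$, the gradient satisfies $\frac d{dt}\nabla F=-\nabla F$. We recall the corresponding calculation for $E$. Write
$$
h=\log(\rho/\rho^*),\qquad w=\nabla\rho/\rho+\nabla f,\qquad L=\Delta-\nabla f\cdot\nabla,
$$
$$
\langle v,y\rangle_\rho=\int v\cdot y\,\rho\,dx,\qquad \mathcal H_\rho(v,y)=\int(\nabla v:\nabla y+v\cdot Ay)\,\rho\,dx .
$$
Thus $I(\rho)=\|w\|_\rho^2$ and $\langle w,\nabla\psi\rangle_\rho=-\int (L\psi)\rho\,dx$. For $\epsilon=0$, $\mathcal H_\rho$ is the Wasserstein Hessian of $E$ (Otto and Villani, 2000). With $v=\nabla\Phi$, the distributional form of (2) is
$$
\mathcal H_\rho(v,\nabla\psi)+\langle w,\nabla\psi\rangle_\rho=0\qquad\text{for all }\psi\in C_c^2(\mathbb R^d).\tag{6}
$$

Let $\rho$ be any smooth positive solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ with a gradient field $v$. Differentiating $\partial_th=-\nabla\cdot v-v\cdot\nabla\log\rho$ gives
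$$
\partial_tw+(\nabla w)v=-\Delta v-(\nabla v)\nabla\log\rho+\nabla^2f\,v.\tag{7}
$$
Set $\mathcal L=I+2\epsilon E$. Whenever integration by parts is allowed, we obtain
$$
\frac d{dt}E(\rho_t)=\langle w,v\rangle_\rho,\qquad \frac d{dt}\mathcal L(\rho_t)=2\mathcal H_\rho(v,w).\tag{8}
$$
If $\psi=h$ were admissible in (6), we would get $\frac d{dt}\mathcal L=-2I$.

### 2.2 Weak solutions

Suppose $I(\rho)<\infty$, so that $\sqrt\rho\in H^1_{\rm loc}$. For $g,G\in L^2_{\rm loc}(\rho)$, we write $\nabla g=G$ if
$$
\nabla(\rho g)=\rho G+g\nabla\rho\quad\text{in distributions}.\tag{9}
$$
This determines $G$ $\rho$-almost everywhere. Let $\mathcal V_\rho$ be the space of fields $v\in L^2_{\rm loc}(\rho)$ with the following two properties.

* **(V1)** On every ball, $v$ is an $L^2(\rho)$-limit of gradients of smooth functions.
* **(V2)** $\nabla v$ exists in the sense of (9) and is symmetric, and $\mathcal H_\rho(v,v)<\infty$.

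By taking orthogonal complements, (V1) is equivalent to $\langle v,\xi\rangle_\rho=0$ for all compactly supported $\xi\in L^2(\rho)$ with $\nabla\cdot(\rho\xi)=0$. If $\rho$ is smooth and positive, every $v\in\mathcal V_\rho$ equals $\nabla\Phi$ for some $\Phi\in H^2_{\rm loc}$.

**Definition 2.** A *weak solution* of (1)–(2) is a curve of probability densities $\rho\in C([0,\infty);L^1)$ and a Borel field $v$ such that:

1. $I(\rho_t)$ is locally bounded in $t$;
2. for almost every $t$, $v_t$ belongs to $\mathcal V_{\rho_t}$ and satisfies (6);
3. $\mathcal H_{\rho_t}(v_t,v_t)$ is integrable on bounded time intervals, and $\partial_t\rho+\nabla\cdot(\rho v)=0$ in distributions.

## 3 Global Wasserstein Newton's flow

We first work with smooth data. Call $f$ *tame* if it is smooth, each derivative of order at least two is bounded, $A\succeq m\,\mathrm{Id}$ for some $m>0$, and $\rho^*$ has finite moments. Call $\rho$ *tame* if $u=\rho/\rho^*$ belongs to $C_b^\infty$ and $\inf u>0$.

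### 3.1 Variational formulation on a cone

Fix $\psi_1,\dots,\psi_N\in C_c^\infty$ and $\lambda>0$. Consider
$$
\min_{c\in\mathbb R^N,\ a\ge0}\ \mathcal H_\rho(v,v)+2\langle w,v\rangle_\rho+\lambda|c|^2,\qquad v=\sum_jc_j\nabla\psi_j-aw.\tag{10}
$$
The affine model and the addition of a gradient step both come from Wang and Li (2020, section 5). There the gradient step has a fixed weight and is added after the minimization. In (10) its weight is one of the unknowns.

**Proposition 3.** *Let $f$ and $\rho$ be tame. Then (10) has a minimizer satisfying*
$$
\begin{gathered}
\mathcal H_\rho(v,\nabla\psi_j)+\langle w,\nabla\psi_j\rangle_\rho=-\lambda c_j,\\
\mathcal H_\rho(v,w)+I(\rho)\le0,\qquad \mathcal H_\rho(v,v)+\langle w,v\rangle_\rho\le0 .
\end{gathered}\tag{11}
$$
*Moreover $\lambda|c|^2\le I(\rho)/m$ and $a\le a_{\max}$, where $a_{\max}$ does not depend on $\rho$.*

**Proof.** If $I=0$, take $(c,a)=(0,0)$. Otherwise $\mathcal H_\rho(w,w)\ge mI>0$, so the objective is a strictly convex quadratic function. The first two relations are the optimality conditions in $c_j$ and in $a\ge0$. Optimality under scaling of $(c,a)$ gives
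$$
\mathcal H_\rho(v,v)+\lambda|c|^2=-\langle w,v\rangle_\rho\le\sqrt{I\,\mathcal H_\rho(v,v)/m}.
$$
This proves the third relation and shows that the left side is at most $I/m$.

Choose $C_\psi$, independent of $\rho$, with $\sum_j\mathcal H_\rho(\nabla\psi_j,\nabla\psi_j)\le C_\psi^2$. The triangle inequality gives
$$
a\sqrt{mI}\le\mathcal H_\rho(v,v)^{1/2}+C_\psi|c|\le(1+C_\psi\lambda^{-1/2})\sqrt{I/m}.
$$
So we may take $a_{\max}=(1+C_\psi\lambda^{-1/2})/m$. ∎

### 3.2 Hybrid dynamics with affine models

**Proposition 4.** *Let $f,\rho_0$ be tame, let $\psi_1,\dots,\psi_N\in C_c^\infty$, and let $T,\delta>0$. There is a curve of tame densities on $[0,T]$, starting from $\rho_0$ and solving the continuity equation with smooth gradient fields $v_t$, such that outside finitely many times*
$$
\begin{gathered}
|\mathcal H_\rho(v,\nabla\psi_j)+\langle w,\nabla\psi_j\rangle_\rho|\le\delta\quad(j\le N),\\
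\frac d{dt}\mathcal L\le-2I+\delta,\qquad \frac d{dt}E\le-\mathcal H_\rho(v,v)+\delta .
\end{gathered}\tag{12}
$$

**Proof.** Put $K=\mathcal L(\rho_0)+\delta T$ and choose $\lambda$ with $\lambda K/m\le\delta^2/4$. Let $\mathcal C$ be the compact set of $(c,a)$ with $\lambda|c|^2\le K/m$ and $0\le a\le a_{\max}$.

Take any piecewise constant control $(c(t),a(t))\in\mathcal C$ and set $\phi_t=\sum_jc_j(t)\psi_j$. For $v=\nabla\phi-aw$, the continuity equation is linear in $u=\rho/\rho^*$:
$$
\partial_tu=aLu-\nabla\phi\cdot\nabla u-(L\phi)u .
$$
It is solved by the Feynman–Kac formula
$$
u_t(x)=\mathbb E\Big[u_0(Y_t)\exp\Big(-\int_0^t(L\phi_{t-s})(Y_s)\,ds\Big)\Big],
$$
$$
dY_s=-\big(a(t-s)\nabla f+\nabla\phi_{t-s}\big)(Y_s)\,ds+\sqrt{2a(t-s)}\,dB_s,\qquad Y_0=x .
$$
The noise is additive and the drift has bounded derivatives of every positive order. Gronwall's inequality therefore gives deterministic bounds on all derivatives of $Y_s$ in $x$, also when $a$ vanishes. Since $L\phi_t\in C_c^\infty$, we obtain on $[0,T]$
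$$
u_t\ge1/C_0,\qquad|\nabla^ku_t|\le C_k,\qquad|\partial_t\nabla^ku_t|\le C_k(1+|x|)\qquad(k\ge0),
$$
with constants independent of the control. These bounds justify conservation of mass and (8). They also show that, while the control is constant, the left sides of (11) are Lipschitz in time with a constant $\Lambda$ independent of the control.

Choose $\tau>0$ with $\Lambda\tau\le\delta/2$. On $[k\tau,(k+1)\tau)$, use the minimizer of Proposition 3 at $\rho_{k\tau}$. Suppose that (12) holds up to time $k\tau\le T$. Then $I(\rho_{k\tau})\le\mathcal L(\rho_{k\tau})\le K$, so this minimizer lies in $\mathcal C$ and $|\lambda c_j|\le\delta/2$. By (8), (11) and the Lipschitz bound, (12) holds on the next interval. ∎

### 3.3 Passage to the limit

We will let $N\to\infty$ and $\delta\to0$. The weight $a$ need not tend to zero, because the first line of (12) concerns the whole velocity. The remaining issue is that the limit density may vanish, so the limit velocity is not obviously a gradient. The Fisher information bound resolves this.

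**Lemma 5.** *Let $r_n>0$ and $\Phi_n$ be smooth. Suppose that $r_n\to r=\sqrt\rho$ in $L^2$, and that $\nabla r_n$, $r_n\nabla\Phi_n$ and $r_n\nabla^2\Phi_n$ are bounded in $L^2_{\rm loc}$. Suppose that, on $\{r>0\}$, the last two sequences converge weakly to $rv$ and $rS$. Then $v$ satisfies (V1), and $\nabla v=S$ in the sense of (9).*

Appendix A proves Lemma 5 and Theorem 1. The same argument covers the regularized flow, whose target may be multimodal.

**Theorem 6.** *Let $f\in C^2(\mathbb R^d)$ have a bounded Hessian, and let $\epsilon\ge0$ satisfy $A\succeq m\,\mathrm{Id}$ for some $m>0$. Suppose that $\rho^*$ satisfies the log-Sobolev inequality $2\alpha E\le I$ with $\alpha>0$. Then every $\rho_0$ with $I(\rho_0)<\infty$ is the initial value of a weak solution satisfying (4) and*
$$
\mathcal L(\rho_t)\le\exp\Big(-\frac{2\alpha t}{\alpha+\epsilon}\Big)\mathcal L(\rho_0)\qquad(t\ge0).
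$$

## 4 Newton's Langevin dynamics and uniqueness

The solutions above have a particle formulation.

**Corollary 7.** *In Theorem 1 or 6, suppose that $A\succeq m\,\mathrm{Id}$ with $m>0$. For each $T$ there is a process with absolutely continuous paths on $[0,T]$ such that $dX_t=v_t(X_t)dt$ and $X_t$ has density $\rho_t$.*

**Proof.** By (4), $\int_0^T\|v_t\|_{\rho_t}^2dt<\infty$. Every narrowly continuous solution of the continuity equation with this property is a superposition of integral curves (Ambrosio et al., 2008, Theorem 8.2.1). ∎

For the rest of this section, let $\epsilon=0$. Given a smooth positive solution $(\bar\rho,\bar v=\nabla\bar\Phi)$, set
$$
\bar\xi=\partial_t\bar w+(\nabla\bar w)\bar v+\bar w .
$$
By (7), equation (2) says that $\nabla\cdot(\bar\rho\bar\xi)=0$. Divergences of matrix fields are taken row by row.

**Definition 8.** Such a solution is *regular* on $[0,T]$ if:

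1. $f$ is smooth, and the spatial derivatives of orders $2$, $3$ and $4$ of $f$, $\log\bar\rho$ and $\bar\Phi$ are bounded;
2. $\bar\rho\bar\xi=\nabla\cdot(\bar\rho\,\omega)$ for an antisymmetric $C^1$ matrix field $\omega$, with $\omega$ and $\nabla\omega$ bounded.

**Theorem 9.** *Suppose that $f\in C^2$ and $m\,\mathrm{Id}\preceq\nabla^2f\preceq M\,\mathrm{Id}$ with $m>0$.*

*(a) Let $\rho$ be a weak solution satisfying (3) and (4), and let $\bar\rho$ be regular on $[0,T]$. Then $R(t)=\int|\nabla\log(\rho_t/\bar\rho_t)|^2\rho_t\,dx$ satisfies*
$$
R(t)\le e^{2K_1K_2t/m}R(0),\qquad K_1=\sup\|\nabla\bar w\|_{\rm op},\quad K_2=\sup\|\mathrm{Id}-\nabla\bar v-\omega\|_{\rm op}.
$$
*In particular, $\rho_0=\bar\rho_0$ implies $\rho=\bar\rho$ on $[0,T]$.*

*(b) If $d=1$, there is exactly one weak solution for each $\rho_0$ with $I(\rho_0)<\infty$. Its quantile function $X_t$ satisfies $w_t\circ X_t=e^{-t}\,w_0\circ X_0$. In particular, equality holds in (3).*

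The proof is in Appendix B.

**Example 10 (Gaussian families and sharpness).** Suppose that $f$, $\log\bar\rho_t$ and $\bar\Phi_t$ are quadratic, and that $\bar\rho_t$ is centered with covariance $\Sigma_t$ and $\bar\xi=B_tx$. This covers the centered Gaussian solutions of Wang and Li. The identity $\nabla\cdot(\bar\rho\bar\xi)=0$ forces $\Sigma_t^{-1}B_t$ to be antisymmetric. Hence the solution is regular, with $\omega=-B_t\Sigma_t$, and Theorem 1 recovers it.

Next let $f=m|x|^2/2$. Then $\rho_t=\mathcal N(e^{-t}\mu,m^{-1}\mathrm{Id})$ and $v_t=-e^{-t}\mu$ form a regular solution with $\omega=0$. Here
$$
I(\rho_t)=2mE(\rho_t)=m^2W_2(\rho_t,\rho^*)^2=m^2|\mu|^2e^{-2t},
$$
and equality holds in (3)–(5). So the rate is sharp in every dimension.

## 5 Convergence analysis of Wasserstein Newton's method

The Newton's method with unit step is
$$
\rho_{k+1}=(\mathrm{id}+\nabla\Phi_k)_\#\rho_k,
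$$
where $\Phi_k$ solves (2) at $\rho_k$ with $\epsilon=0$. Wang and Li (2020, section 6.1) obtain quadratic convergence in distance under assumptions that include $\mathcal H_\rho(v,v)\le C\|v\|_\rho^2$. Oscillating gradient fields violate this bound at every $\rho$.

On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, these assumptions can be dropped if the error is measured in a Hölder norm. The target need not be log-concave.

**Theorem 11.** *Let $f\in C^\infty(\mathbb T^d)$ and $0<\theta<1$. There are $\zeta,C>0$, with $C\zeta\le1/2$, such that the following holds. If $\|\rho_0/\rho^*-1\|_{C^\theta}\le\zeta$, then at every step (2) has a solution in $C^{2+\theta}$, unique up to constants, and*
$$
\|\rho_{k+1}/\rho^*-1\|_{C^\theta}\le C\,\|\rho_k/\rho^*-1\|_{C^\theta}^2 .
$$

The Hölder norm cannot be replaced by the Wasserstein distance.

**Proposition 12.** *Let $f=0$ on $\mathbb T^1$. There are $c_0>0$ and smooth positive densities $\rho^{(n)}$ whose Newton updates $\rho^{(n)}_+$ satisfy*
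$$
W_2(\rho^{(n)},\rho^*)\le1/n,\qquad W_2(\rho_+^{(n)},\rho^*)\ge c_0/n .
$$

Both are proved in Appendix C. The use of Schauder estimates for transport Newton iterations follows Loeper and Rapetti (2005) and Chandramoorthy et al. (2023).

## 6 Conclusion

The Wasserstein Newton's flow of KL divergence has global weak solutions whenever $\nabla^2f$ is positive definite, and these solutions reduce the Fisher information at the sharp rate $e^{-2t}$. For $d\ge2$, we have not proved that smooth data remain smooth, or that weak solutions are unique when no regular solution exists. The quadratic convergence result is local and is proved only on the torus.

## Appendix A. Proofs in section 3

Throughout, $\eta_\delta$ is a nonnegative, even, smooth mollifier supported in the ball of radius $\delta$.

### A.1 Proof of Lemma 5

We need a form of the density of smooth functions in weighted Sobolev spaces with $\sqrt\rho\in H^1_{\rm loc}$; compare Röckner and Zhang (1994). We include a proof.

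**Lemma 13.** *Let $r=\sqrt\rho\in H^1_{\rm loc}$, and let $g$ be bounded with $\nabla g=G$ in the sense of (9). Then $\int G\cdot\xi\,\rho\,dx=0$ for every compactly supported $\xi\in L^2(\rho)$ with $\nabla\cdot(\rho\xi)=0$.*

**Proof.** Put $\rho_\delta=\rho*\eta_\delta+\delta$. For $b\in L^2_{\rm loc}(\rho)$, put $b_\delta=((\rho b)*\eta_\delta)/\rho_\delta$. By Cauchy–Schwarz,
$$
\rho_\delta|b_\delta|^2\le(\rho|b|^2)*\eta_\delta .
$$
The right side converges to $\rho|b|^2$ almost everywhere and in $L^1_{\rm loc}$. Hence $\sqrt{\rho_\delta}\,b_\delta\to rb$ almost everywhere and in $L^2_{\rm loc}$.

With $p=\nabla\rho/\rho$, equation (9) gives $\nabla g_\delta=G_\delta+(gp)_\delta-g_\delta p_\delta$. The functions $g_\delta$ are uniformly bounded and converge to $g$ almost everywhere on $\{r>0\}$. Therefore $\sqrt{\rho_\delta}\,\nabla g_\delta\to rG$ in $L^2_{\rm loc}$. The field $\rho_\delta\xi_\delta$ is smooth, divergence-free and supported in a fixed ball, so
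$$
0=\int\rho_\delta\,\xi_\delta\cdot\nabla g_\delta\,dx\longrightarrow\int\rho\,\xi\cdot G\,dx .\qquad∎
$$

We now prove Lemma 5, passing to subsequences freely. Suppose that $g_n$ are smooth and uniformly bounded, with $r_n\nabla g_n$ bounded in $L^2_{\rm loc}$. Then $r_ng_n$ is bounded in $H^1_{\rm loc}$. By Rellich's theorem, $g_n$ converges almost everywhere on $\{r>0\}$ to some $g$, and $rg\in H^1_{\rm loc}$. If $r_n\nabla g_n\rightharpoonup rG$ on $\{r>0\}$, then
$$
\nabla(rg)=g\nabla r+rG.\tag{13}
$$
Indeed, on $\{r>0\}$ this is the weak limit of the product rule, and on $\{r=0\}$ both sides vanish almost everywhere. The product rule for $r\cdot rg$ turns (13) into (9).

*The derivative of $v$.* Take $g_n=K\arctan(\partial_j\Phi_n/K)$. The case $K=1$ shows that $\partial_j\Phi_n$ converges in $[-\infty,\infty]$ almost everywhere on $\{r>0\}$. The limit is finite by Fatou's lemma, and it equals $v_j$ because pointwise and weak limits agree. For general $K$ we get, in the sense of (9),
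$$
\nabla\big(K\arctan(v_j/K)\big)=\frac{S_j}{1+v_j^2/K^2},
$$
where $S_j$ is the $j$-th row of $S$. Letting $K\to\infty$ in (9) by dominated convergence gives $\nabla v_j=S_j$.

*The gradient property.* For fixed $k\in\mathbb N$, take $g_n=\exp(i\Phi_n/k)$, as in the Madelung transform. We obtain $z_k$ with $|z_k|=1$ and
$$
\nabla(rz_k)=z_k\nabla r+\tfrac ik\,rz_kv .
$$
The sequence $rz_k$ is bounded in $H^1_{\rm loc}$. Along a subsequence, $z_k\to z$ $\rho$-almost everywhere, where $|z|=1$ and $\nabla(rz)=z\nabla r$. The product rule for $(r\bar z)(rz_k)$ shows that
$$
\nabla(\bar zz_k)=\tfrac ik\,\bar zz_kv
$$
in the sense of (9). For $\xi$ as in Lemma 13, it follows that $\int\bar zz_k\,v\cdot\xi\,\rho\,dx=0$. Letting $k\to\infty$ gives $\langle v,\xi\rangle_\rho=0$, which is (V1). ∎

### A.2 Proof of Theorems 1 and 6

**Step 1: approximation of the target.** We construct tame $f_n$ with $f_n\to f$ in $C^2_{\rm loc}$ and $\rho_n^*\to\rho^*$ in $L^1$. A subscript $n$ marks objects built from $f_n$.

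For Theorem 1, let $g_n$ be the supremum of the tangent planes of $f$ at points of $\{|x|\le n\}$. These functions are convex and Lipschitz, increase with $n$, and equal $f$ on that ball. Set
$$
f_n=g_n*\eta_{1/n}+|x|^2/n .
$$
Then $f_n$ is tame and $f_n\to f$ in $C^2_{\rm loc}$. Since $f$ is convex and $Z<\infty$, we have $f\ge f(0)+1$ on some sphere $|x|=n_0$. By Jensen's inequality and convexity, $f_n\ge g_{n_0}\ge|x|/n_0-C$ for $n\ge n_0$. Dominated convergence gives $\rho_n^*\to\rho^*$. In this case set $\kappa_n=1$.

For Theorem 6, set $f_n=f*\eta_{1/n}$. Since $\nabla^2f$ is bounded, $\|f_n-f\|_\infty\to0$. By the Holley–Stroock perturbation principle, $\rho_n^*$ satisfies the log-Sobolev inequality with constant $\alpha_n=\alpha e^{-\operatorname{osc}(f_n-f)}$. In particular it has finite moments (Bakry et al., 2014, Chapter 5), so $f_n$ is tame. In this case set $\kappa_n=\alpha_n/(\alpha_n+\epsilon)$.

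In both cases, $I_n\ge\kappa_n\mathcal L_n$.

**Step 2: approximation of the initial density.** Let $s=\sqrt{\rho_0/\rho^*}$. Let $0\le\chi\le1$ be a smooth compactly supported cutoff equal to one near the origin. The functions $s_k=\chi(x/k)\min(s,k)$ converge to $s$ in $H^1(\rho^*)$. Since $s_k\le s$, the integrals $\int s_k^2\log s_k^2\,\rho^*dx$ converge by dominated convergence.

Mollify $s_k$, add a small positive constant, and square. This gives smooth positive functions $u^k$, each constant outside a ball, for which the normalized densities $u^k\rho^*$ approximate $\rho_0$ in $L^1$, in the value of $E$ and in the value of $I$. For fixed $k$, replacing $\rho^*$ by $\rho_n^*$ changes these quantities by $o(1)$. A diagonal choice gives densities $\rho_0^n$, tame for $f_n$, with
$$
\rho_0^n\to\rho_0\text{ in }L^1,\qquad E_n(\rho_0^n)\to E(\rho_0),\qquad I_n(\rho_0^n)\to I(\rho_0).
$$

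**Step 3: compactness of the densities.** Choose $\psi_1,\psi_2,\ldots\in C_c^\infty$ such that every element of $C_c^2$ is a $C^2$-limit of members of this family with supports in a common ball. Apply Proposition 4 to $f_n,\rho_0^n$ with $N=T=n$ and $\delta=1/n$. Denote the result by $(\rho^n,\nabla\Phi^n)$. Put $r^n=\sqrt{\rho^n}$ and
$$
U_n(t)=\big(r_t^nA_n^{1/2}\nabla\Phi_t^n,\ r_t^n\nabla^2\Phi_t^n\big)\in\mathbb H:=L^2(\mathbb R^d;\mathbb R^d\times\mathrm{Sym}_d).
$$
By (12),
$$
\begin{gathered}
\mathcal L_n(\rho_t^n)\le e^{-2\kappa_nt}\mathcal L_n(\rho_0^n)+t/n,\\
E_n(\rho_t^n)+\int_0^t\|U_n\|_{\mathbb H}^2\,ds\le E_n(\rho_0^n)+t/n .
\end{gathered}\tag{14}
$$

Fix $T$. For Borel sets $B$, the entropy inequality
$$
\rho_t^n(B)\log\big(1/\rho_n^*(B)\big)\le E_n(\rho_t^n)+\log2
$$
shows that $\{\rho_t^n:t\le T\le n\}$ is tight. Since $I_n(\rho^n_t)=\int|2\nabla r_t^n+r_t^n\nabla f_n|^2dx$, the functions $r_t^n$ are uniformly bounded in $H^1_{\rm loc}$. So this family of densities is relatively compact in $L^1$.

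On each ball, $A_n$ is uniformly positive definite for large $n$. The continuity equation and (14) therefore give
$$
\Big|\int\psi\,(\rho_t^n-\rho_s^n)\,dx\Big|\le C_{\psi,T}|t-s|^{1/2}\qquad(\psi\in C_c^\infty).
$$
On a compact subset of $L^1$, convergence in distributions is equivalent to convergence in norm. By Arzelà–Ascoli, a subsequence of $\rho^n$ converges to some $\rho$ in $C([0,T];L^1)$ for every $T$. Thus $r^n\to r=\sqrt\rho$ in $C([0,T];L^2)$, and $r_t^n\rightharpoonup r_t$ in $H^1_{\rm loc}$ for every $t$.

**Step 4: the limit velocity.** We may assume that $U_n\rightharpoonup U$ in $L^2(0,T;\mathbb H)$ for every $T$. Let $\mathbb X_t$ consist of the elements of $\mathbb H$ that agree on $\{r_t>0\}$ with $(r_tA^{1/2}v,r_t\nabla v)$ for some $v\in\mathcal V_{\rho_t}$. Both (9) and the dual form of (V1) are continuous linear conditions, so $\mathbb X_t$ is a closed subspace. We claim that $U(t)\in\mathbb X_t$ for almost every $t$.

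Let $U_n^K(t)=U_n(t)$ if $\|U_n(t)\|_{\mathbb H}\le K$, and let it be zero otherwise. By Lemma 5, for each fixed $t$, all weak cluster points of the bounded sequence $U_n^K(t)$ lie in $\mathbb X_t$. Hence $\langle U_n^K(t),Y\rangle_{\mathbb H}\to0$ for every $Y\perp\mathbb X_t$.

Let $U^K$ be a weak cluster point of $U_n^K$ in $L^2(0,T;\mathbb H)$. By Mazur's lemma, convex combinations of ever later terms converge to $U^K(t)$ for almost every $t$. Thus $U^K(t)\in\mathbb X_t$ almost everywhere. By (14), $\|U_n-U_n^K\|_{L^1(0,T;\mathbb H)}\le C/K$, and the same bound holds for $U-U^K$ by weak lower semicontinuity. Letting $K\to\infty$ proves the claim.

The first component of $U$ now defines a Borel field $v$ with $v_t\in\mathcal V_{\rho_t}$ and $\mathcal H_{\rho_t}(v_t,v_t)\le\|U(t)\|_{\mathbb H}^2$ for almost every $t$.

**Step 5: the equations and the estimates.** Test the continuity equation in space and time, and test the first line of (12) in time. Every term containing the velocity pairs $U_n$ with $r^n$ times a uniformly convergent, compactly supported coefficient. These terms converge because $r^n\to r$ strongly. The remaining term in (12) is $-\int(L_n\psi_j)\rho^ndx$, which also converges.

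We obtain the continuity equation, and (6) for all $\psi_j$ and almost every $t$. By density, (6) holds for all $\psi\in C_c^2$. The KL divergence is jointly lower semicontinuous, and $I(\rho_t)\le\liminf I_n(\rho_t^n)$ by the formula in Step 3. So (14) yields (3), (4) and the estimate of Theorem 6.

Finally, every log-concave probability measure satisfies a Poincaré inequality (Bobkov, 1999). With $g=\sqrt{\rho/\rho^*}$,
$$
\|\rho-\rho^*\|_{L^1}^2\le\|g-1\|_{L^2(\rho^*)}^2\|g+1\|_{L^2(\rho^*)}^2=4\operatorname{Var}_{\rho^*}(g)\le C_PI(\rho).
$$
If $\nabla^2f\succeq m\,\mathrm{Id}$, the Talagrand and log-Sobolev inequalities state that $m^2W_2^2\le2mE\le I$ (Otto and Villani, 2000). This gives (5). ∎

## Appendix B. Proofs in section 4

Assume $m\,\mathrm{Id}\preceq\nabla^2f\preceq M\,\mathrm{Id}$. By the inequalities just quoted, every weak solution has locally bounded entropy and second moments. Hence $\nabla\log\rho=w-\nabla f$ is bounded in $L^2(\rho_t)$ on bounded time intervals. By (9), $\rho v\in L^2(0,T;W^{1,1})$, and so $\rho\in W^{1,1}((0,T)\times\mathbb R^d)$.

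Cutoffs extend (6) to all $\psi\in C^2$ with bounded Hessian. They also give, for $y\in\mathcal V_\rho$ and a matrix field $B\in C_b^1$,
$$
\int B:\nabla y\,\rho\,dx=-\langle y,\ \nabla\cdot B+B\nabla\log\rho\rangle_\rho.\tag{15}
$$

### B.1 Proof of Theorem 9(a)

We use the relative entropy method (Dafermos, 1979), with the Fisher information as the entropy. Put
$$
b=w-\bar w=\nabla\log(\rho/\bar\rho),\qquad y=v-\bar v,
$$
so that $R=\|b\|_\rho^2$.

**Step 1: the chain rule.** Define $\beta_k$ by $\beta_k(1)=0$ and $\beta_k'(u)=\max(-k,\min(k,\log u))$. The Sobolev chain and product rules give
$$
\frac d{dt}\int\beta_k(\rho/\rho^*)\rho^*dx=-\int\beta_k'(\rho/\rho^*)\,\nabla\cdot(\rho v)\,dx=\int_{\{|h|<k\}}w\cdot v\,\rho\,dx .
$$
As $k\to\infty$, $\beta_k(u)$ increases to $u\log u-u+1$. Thus $E(\rho_t)-E(\rho_0)=\int_0^t\langle w,v\rangle_\rho ds$, and (4) becomes
$$
\int_0^t\big(\mathcal H_\rho(v,v)+\langle w,v\rangle_\rho\big)\,ds\le0.\tag{16}
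$$

**Step 2: the velocity error.** Apply (15) with $B=\nabla\bar v$ and use (7) for $\bar\rho$. This gives
$$
\mathcal H_\rho(\bar v,y)+\langle w,y\rangle_\rho=\langle y,\ \bar\xi+(\mathrm{Id}-\nabla\bar v)b\rangle_\rho .
$$
Since $\nabla y$ is symmetric, (15) with $B=\omega$ gives $\langle y,\bar\xi+\omega b\rangle_\rho=0$. Together with (6) for $\psi=\bar\Phi$, these identities yield
$$
\mathcal H_\rho(y,y)=\mathcal H_\rho(v,v)+\langle w,v\rangle_\rho-\langle y,(\mathrm{Id}-\nabla\bar v-\omega)b\rangle_\rho .
$$
By (16) and Cauchy–Schwarz,
$$
\int_0^t\|y\|_\rho^2\,ds\le\frac{K_2^2}{m^2}\int_0^tR\,ds.\tag{17}
$$

**Step 3: the relative Fisher information.** Let $q=2L\bar h+|\bar w|^2$ and $Q(t)=\int q\rho_t\,dx$. Then $R=I(\rho_t)+Q$. By regularity and (7), $q$ and $\partial_tq$ grow at most quadratically and $\nabla q$ at most linearly. So $q$ is admissible in the continuity equation.

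We have $\nabla q=2\big(\Delta\bar w+(\nabla\bar w)\nabla\log\bar\rho-\nabla^2f\,\bar w\big)$. Using (15) with $B=\nabla\bar w$ in the second line below, we find
$$
\begin{aligned}
\int\partial_tq\,\rho\,dx&=-2\langle b,\partial_t\bar w\rangle_\rho,\\
\langle v,\nabla q\rangle_\rho&=-2\mathcal H_\rho(v,\bar w)-2\langle b,(\nabla\bar w)v\rangle_\rho,\\
2Q&=-4\langle w,\bar w\rangle_\rho+2\|\bar w\|_\rho^2 .
\end{aligned}
$$
By (6) with $\psi=\bar h$, we have $-\mathcal H_\rho(v,\bar w)=\langle w,\bar w\rangle_\rho$. Adding the three lines gives
$$
Q'+2Q=-2\langle b,\ \bar\xi+(\nabla\bar w)y\rangle_\rho .
$$
Since $\nabla\cdot(\bar\rho\bar\xi)=0$, we have $\rho\,b\cdot\bar\xi=\nabla\cdot(\rho\bar\xi)$. Both this function and $\rho\bar\xi$ are integrable, so $\langle b,\bar\xi\rangle_\rho=0$. Now (3) gives
$$
e^{2t}R(t)\le R(0)+2K_1\int_0^te^{2s}\sqrt R\,\|y\|_\rho\,ds .
$$
With (17), this implies $R(t)\le R(0)+(2K_1K_2/m)\int_0^tR\,ds$. Gronwall's inequality proves the estimate. If $R(t)=0$, then $\sqrt{\rho_t/\bar\rho_t}$ is constant, so $\rho_t=\bar\rho_t$. ∎

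### B.2 Proof of Theorem 9(b)

Existence follows from Theorem 1. Let $(\rho,v)$ be any weak solution, and let $F_t$ be the distribution function of $\rho_t$. Since $W^{1,1}(\mathbb R)\subset L^\infty$, $\rho$ is bounded on bounded time intervals. Also $\partial_tF=-\rho v$.

By (6), the distribution $(\rho v')'-\rho f''v-\rho w$ is constant in $x$. The functions $\rho v'$, $\rho f''v$ and $\rho w$ are integrable, so this constant is zero.

For $\chi\in C_c^\infty(0,1)$, define
$$
G(t)=\int\chi(F_t)w_t\rho_t\,dx=\int\big(\chi(F_t)f'\rho_t-\chi'(F_t)\rho_t^2\big)dx .
$$
The second expression is continuous in $t$, and its integrand has a fixed compact support on bounded time intervals. The Sobolev chain rule gives
$$
\partial_t(\chi(F)\rho)=-(\chi(F)\rho v)',\qquad \partial_t(\chi'(F)\rho^2)=-(\chi'(F)\rho^2v)'-\chi'(F)\rho^2v' .
$$
Therefore
$$
\frac{dG}{dt}=\int\big(\chi(F)f''v\rho+\chi'(F)\rho^2v'\big)dx=\int\chi(F)\big(\rho f''v-(\rho v')'\big)dx=-G .
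$$
Since $G(t)=\int_0^1\chi\,(w_t\circ X_t)\,ds$, we get $w_t\circ X_t=e^{-t}w_0\circ X_0$. Taking $L^2(0,1)$ norms gives equality in (3).

For densities $\rho,\tilde\rho$ of finite Fisher information, with quantile functions $X,\tilde X$, displacement convexity states that
$$
E(\tilde\rho)\ge E(\rho)+\int_0^1(w\circ X)(\tilde X-X)\,ds+\frac m2\int_0^1(\tilde X-X)^2ds
$$
(Ambrosio et al., 2008, section 10.1.1 and Theorem 10.4.9). Two solutions with the same initial density satisfy $w_t\circ X_t=\tilde w_t\circ\tilde X_t$. Adding this inequality to the one with the roles reversed gives $X_t=\tilde X_t$. The velocity is then determined by $\rho v=-\partial_tF$. ∎

## Appendix C. Proofs in section 5

### C.1 Proof of Theorem 11

On $\mathbb T^d$, the operator $L$ is invertible on distributions of zero $\rho^*$-mean. Its inverse is a pseudodifferential operator of order $-2$. Hence it maps the Zygmund space $C_*^s$ boundedly into $C_*^{s+2}$ for every real $s$, and $C_*^s=C^s$ for noninteger $s>0$ (Taylor, 2011, Chapter 13, section 8).

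Write $\sigma=\rho/\rho^*-1$ and
$$
\mathcal B(\sigma,\Phi)=\frac1{\rho^*}\Big[\nabla^2:(\sigma\rho^*\nabla^2\Phi)-\nabla\cdot(\sigma\rho^*\nabla^2f\,\nabla\Phi)\Big].
$$
This is a bounded bilinear map $C^\theta\times C^{2+\theta}\to C_*^{\theta-2}$, and its values have zero mean. The identity $\nabla L\Phi=L\nabla\Phi-\nabla^2f\nabla\Phi$ gives $\mathcal B(1,\Phi)=L^2\Phi$. So (2) reads $L^2\Phi+\mathcal B(\sigma,\Phi)=L\sigma$. For $\Phi$ of zero mean, this is equivalent to
$$
\Phi=L^{-1}\sigma-L^{-2}\mathcal B(\sigma,\Phi).
$$
If $\|\sigma\|_{C^\theta}$ is small, the right side is a contraction in $C^{2+\theta}$. Its unique fixed point satisfies
$$
\|\Phi\|_{C^{2+\theta}}\le C\|\sigma\|_{C^\theta},\qquad\|L\Phi-\sigma\|_{C^\theta}\le C\|\sigma\|_{C^\theta}^2.\tag{18}
$$

For small $\sigma$, the map $T=\mathrm{id}+\nabla\Phi$ is a diffeomorphism whose inverse is $2$-Lipschitz. Let $\sigma_+=T_\#\rho/\rho^*-1$. The change of variables formula gives
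$$
\log(1+\sigma_+)\circ T=\log(1+\sigma)-\log\det(\mathrm{Id}+\nabla^2\Phi)+f\circ T-f .
$$
By Taylor expansion in the Banach algebra $C^\theta$, the right side equals
$$
\sigma-L\Phi+O\big(\|\sigma\|_{C^\theta}^2+\|\Phi\|_{C^{2+\theta}}^2\big).
$$
By (18), this is $O(\|\sigma\|_{C^\theta}^2)$. Composing with $T^{-1}$ and exponentiating gives $\|\sigma_+\|_{C^\theta}\le C\|\sigma\|_{C^\theta}^2$. Once $\zeta$ is small enough that $C\zeta\le1/2$, the argument applies at every step. ∎

### C.2 Proof of Proposition 12

Let $p(x)=1+\frac14\cos2\pi x$ and $\rho^{(n)}(x)=p(nx)$. Each interval $[j/n,(j+1)/n]$ has the same mass under $\rho^{(n)}$ and $\rho^*=1$. Hence $W_2(\rho^{(n)},\rho^*)\le1/n$.

Equation (2) reads $(\rho\Phi''-\rho)''=0$. By periodicity,
$$
\Phi''(x)=1-\frac c{p(nx)},\qquad c=\Big(\int_0^1\frac{dx}p\Big)^{-1}\le1 .
$$
The map $T_n=\mathrm{id}+\Phi'$ has derivative at least $2/3$, and $T_n(x)=T_1(nx)/n$. Thus $\rho_+^{(n)}(x)=p_+(nx)$, where $p_+\circ T_1=p^2/(2p-c)$. Since $p$ takes more than two values, $p_+\not\equiv1$.

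Testing $\rho_+^{(n)}-1$ against the $1$-Lipschitz function $p_+(nx)/(n\operatorname{Lip}p_+)$ gives
$$
W_2(\rho_+^{(n)},\rho^*)\ge W_1(\rho_+^{(n)},\rho^*)\ge\frac{\int_0^1(p_+-1)^2dx}{n\operatorname{Lip}p_+}.\qquad∎
$$
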